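# EVERY MONOTONE ACTIVATION IS ONE BIT FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep equilibrium model (DEQ) whose weights come from a kernel fits a kernelised generalised linear model (kGLM), provided that its activation is the derivative of a log partition function. This proviso excludes the ReLU, the hard tanh and every quantiser. We determine how much it can matter. For every monotone activation there is one exponential family whose kGLM tracks the DEQ for all kernels, regularisation strengths and datasets. The squared distance between the two predictors, in the norm of the prior, is at most $c_*=0.27846\ldots$ per observation, where $c_*e^{c_*+1}=1$. There is also a family for which the DEQ maximises the log posterior to within one bit per observation. Both constants are the best possible. The usual saddlepoint construction gives $1$ in place of the first constant, and no finite value in place of the second.

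## 1 INTRODUCTION

DEQs define their output through a fixed point equation (Bai et al., 2019). Tsuchida et al. (2022) gave some of these equations a statistical meaning. When the weights are multiples of a kernel matrix and the activation is the mean function $A'$ of an exponential family, the forward pass returns the *maximum a posteriori* (MAP) estimate of a kGLM. We call such activations *admissible*.

Admissibility is fragile. It holds for $\tanh(\eta)$ but fails for $\tanh(2\eta)$. It also fails for the ReLU, as Tsuchida et al. point out before using the ReLU successfully in their denoising experiments. One cannot repair this by a limiting argument, because non-constant pointwise limits of admissible activations are again admissible. We therefore ask: (1) *Does a kernel DEQ with an arbitrary monotone activation stay close to a true kGLM, uniformly over kernels and data?* (2) *If so, which activation is the farthest, and how far is it?*

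**Contributions.** (1) We show that the worst discrepancy between two kernel DEQs is the area of the largest rectangle between the graphs of their activations (Proposition 1). (2) We find exactly which areas can be guaranteed by an exponential family, above and below the graph (Theorem 2). This gives the sharp constant $c_*$ (Corollary 3). (3) We show that every convex function on the line is within $\log 2$ of a log Laplace transform, which gives the sharp bound of one bit (Theorem 4).

**Notation.** Let $k$ be a positive semi-definite (PSD) kernel with reproducing kernel Hilbert space $\mathcal H_k$. Let $X=(x_1,\dots,x_n)$ be coordinates, $K=k(X,X)$ and $\lambda>0$. The vector $Y\in\mathbb R^n$ holds the sufficient statistics of the targets. An *activation* is a non-constant, non-decreasing function $\sigma:\mathbb R\to\mathbb R$. Its potential and completed graph are

$$\Phi_\sigma(\eta)=\int_0^\eta\sigma,\qquad \Gamma_\sigma=\{(u,v):\sigma(u-)\le v\le\sigma(u+)\}.$$

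Write $r_+=\max(r,0)$ and let $H=\mathbb 1_{(0,\infty)}$ be the unit step. Logarithms are natural.

**Example implication of result.** Take a ReLU DEQ with any PSD kernel such that $\|K/\lambda\|\le1$, and measure pixels in grey levels $0,\dots,255$. Compare it with the kGLM in which a pixel is either exactly black or drawn from a Gaussian truncated to $(0,\infty)$. On every image of every size, the two outputs differ by less than $0.43$ grey levels in root mean square (Corollary 5 and Proposition 8).

## 2 KERNEL EQUILIBRIUM MODELS

We study the layer of Tsuchida et al. (2022, Theorem 3) with a Gaussian process prior, and allow any activation:

$$z_\sigma=\sigma\big(\lambda^{-1}K(Y-z_\sigma)\big),\qquad f_\sigma=\lambda^{-1}k(\cdot,X)(Y-z_\sigma).\tag{1}$$

At a jump of $\sigma$, the first equation means that each pair of input and output lies in $\Gamma_\sigma$.

**Existence and uniqueness.** The functional

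$$J_\sigma(f)=\sum_{i=1}^n\Big(\Phi_\sigma\big(f(x_i)\big)-y_if(x_i)\Big)+\frac\lambda2\|f\|_{\mathcal H_k}^2\tag{2}$$

is continuous and strongly convex. Since $\Gamma_\sigma$ is the graph of $\partial\Phi_\sigma$, its optimality condition is (1). A fixed point therefore exists, and the output $f_\sigma$ is the unique minimiser of (2). No contraction condition is needed (compare Winston & Kolter, 2020).

**Admissible activations.** Let $\mu$ be a non-zero positive measure on $\mathbb R$ such that $M(\eta)=\int e^{t\eta}\mu(dt)$ is finite for all $\eta$. Put $A=\log M$ and $\tau=A'$. Then $\tau(\eta)$ and $\tau'(\eta)$ are the mean and variance of a random variable $T$ with law $e^{t\eta-A(\eta)}\mu(dt)$. The limits of $\tau$ at $\pm\infty$ are the endpoints of the convex hull of the support of $\mu$.

We call $\tau$ the *mean function* of the *base measure* $\mu$. It is *admissible* if $\mu$ is not concentrated at one point. In that case $J_\tau$ is a negative log posterior up to a constant, and $f_\tau$ is the kGLM predictor. For other activations, the data term in (2) is only a negative quasi-likelihood (Wedderburn, 1974).

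## 3 SHARP APPROXIMATE EQUIVALENCE BETWEEN DEQS AND KGLMS

### 3.1 Setting: one family for all kernels

For an activation $\sigma$ and an admissible $\tau$, define the *discrepancy* and the *regret*

$$\Delta(\sigma,\tau)=\sup\frac\lambda n\|f_\sigma-f_\tau\|^2_{\mathcal H_k},\qquad \mathcal R(\sigma,\tau)=\sup\frac{J_\tau(f_\sigma)-J_\tau(f_\tau)}n .$$

Both suprema run over all $n,k,X,Y$ and $\lambda$, so the family is chosen knowing only the activation. Both quantities are measured in nats per observation. Indeed, $\lambda\|f-f'\|_{\mathcal H_k}^2$ is twice the Kullback–Leibler divergence between copies of the prior centred at $f$ and $f'$.

The discrepancy can be read from a plot of the two activations. Define the *overshoot* and *undershoot*

$$\Delta_+(\sigma,\tau)=\sup\,(u-\eta)_+\big(\tau(\eta)-v\big)_+,\qquad \Delta_-(\sigma,\tau)=\sup\,(\eta-u)_+\big(v-\tau(\eta)\big)_+,\tag{3}$$

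with suprema over $\eta\in\mathbb R$ and $(u,v)\in\Gamma_\sigma$. These are the largest areas of axis-parallel rectangles between the graphs, with $\tau$ above and below $\sigma$ respectively.

**Proposition 1.** *For every activation $\sigma$ and admissible $\tau$, we have $\Delta=\max(\Delta_+,\Delta_-)$.*

The proof is in Appendix A.

### 3.2 Main result: the optimal constants

**Theorem 2.** *For $a,b>0$, the following are equivalent.*

1. *$ab\,e^{a+b+2}\ge1$.*
2. *For every activation $\sigma$ there is an admissible $\tau$ with $\Delta_+(\sigma,\tau)\le a$ and $\Delta_-(\sigma,\tau)\le b$.*
3. *There is such a $\tau$ for $\sigma=H$.*

*In the second statement, the base measure can be chosen with support in the closure of $\sigma(\mathbb R)$.*

Thus an arbitrary collection of jumps, kinks and flat pieces is no harder to follow than a single jump. The support statement means that an integer-valued activation is matched by a likelihood on the integers. Appendix B treats the step and Appendix C the general case. Taking $a=b$ answers both of our questions.

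**Corollary 3.** *For every activation $\sigma$ there is an admissible $\tau$ such that, for all $n,k,X,Y$ and $\lambda$,*

$$\lambda\|f_\sigma-f_\tau\|_{\mathcal H_k}^2\le c_*\,n,\qquad\text{where } c_*e^{c_*+1}=1 .$$

*No smaller constant is possible for $\sigma=H$. The same is true for some smooth, increasing, $1$-Lipschitz bijection $\sigma:\mathbb R\to\mathbb R$.*

The second theorem, proved in Appendix D, compares the objectives themselves. Its family need not be the one in Corollary 3.

**Theorem 4.** *For every activation $\sigma$ there is an admissible $\tau=A'$, with base measure supported in the closure of $\sigma(\mathbb R)$, such that*

$$\Phi_\sigma\le A\le\Phi_\sigma+\log2\quad\text{on }\mathbb R.\tag{4}$$

*Consequently $\mathcal R(\sigma,\tau)\le\log2$. Every admissible $\tau$ has $\mathcal R(H,\tau)\ge\log 2$, so the constant is optimal in both inequalities.*

The discrepancy also controls the vectors that the network computes. Below, $\|\cdot\|$ is the Euclidean or spectral norm.

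**Corollary 5.** *Let $\Delta=\Delta(\sigma,\tau)$ be finite. For any test coordinates $\widetilde X$,*

$$\|f_\sigma(\widetilde X)-f_\tau(\widetilde X)\|^2\le n\Delta\,\|k(\widetilde X,\widetilde X)/\lambda\| .$$

*If $\sigma$ is $L$-Lipschitz, then $\|z_\sigma-z_\tau\|^2\le4Ln\Delta$, whatever the norm of $K$.*

### 3.3 Remarks on matching activations and families

**The saddlepoint family.** A standard way to turn a quasi-likelihood into a likelihood is to exponentiate the deviance and renormalise. In its simplest form this uses the base measure $e^{-\Phi_\sigma^*(t)}dt$, where $*$ denotes convex conjugation. Neither this nor any other log-concave choice reaches $c_*$.

**Proposition 6.** *The base measure $e^{-\Phi_\sigma^*(t)}dt$ gives $\Delta(\sigma,\tau)\le1$. Every base measure with a log-concave density gives $\Delta(H,\tau)\ge1$ and $\mathcal R(H,\tau)=\infty$.*

**Possible observations.** Our base measures may be discrete, whereas a likelihood should be able to generate the observed targets. This can be arranged at arbitrarily small cost. Propositions 6 and 7 are proved in Appendix E.

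**Proposition 7.** *Let $w$ be any probability measure on $(\inf\sigma,\sup\sigma)$ and let $\epsilon>0$. The upper bounds in Corollary 3 and Theorem 4 hold with constants $c_*+\epsilon$ and $\log2+\epsilon$ for base measures with respect to which $w$ is absolutely continuous.*

**Dispersion.** The bounds do not grow with $Y$ or $K$, so they say most when the signal is large compared with the noise. Dividing $\sigma$, $Y$ and $\lambda$ by $\phi>0$ leaves $f_\sigma$ unchanged. Hence some kGLM with dispersion $\phi$ has a predictor $f$ with $\lambda\|f_\sigma-f\|_{\mathcal H_k}^2\le\phi c_*n$. Its prior has precision $\lambda/\phi$, so in its own prior norm the constant is still $c_*$.

**Other priors and weights.** Adding the same convex penalty to $J_\sigma$ and $J_\tau$ adds a non-positive term to the right side of (5) below and preserves (4). The upper bounds therefore also hold with the log-concave prior factor of Tsuchida et al. (2022). The embedding bound in Corollary 5 holds for any layer $z=\sigma(\beta-Wz)$ with $W+W^\top$ PSD (Appendix A).

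**Vector activations.** Theorem 4 relies on the activation acting elementwise. For $d\ge2$, no log partition function on $\mathbb R^d$ is at bounded distance from $\|\eta\|$. Its base measure would lie in the unit ball. By dominated convergence, the average of $e^{A(\eta)-\|\eta\|}$ over the sphere $\|\eta\|=r$ would then tend to zero as $r\to\infty$.

## 4 EXAMPLES

Particular activations can be much closer to an exponential family than the worst case. Both results below are proved in Appendix F.

**ReLU.** Let $\varphi$ be the standard Gaussian density.

**Proposition 8.** *The base measure $\delta_0+\varphi(t)\mathbb 1_{t>0}\,dt$ gives $\Delta(\mathrm{ReLU},\tau)\le1/(2e)$. Every admissible $\tau$ has $\Delta(\mathrm{ReLU},\tau)>1/400$.*

**Steep sigmoids.** For the next class, the non-interacting Ising model of Tsuchida et al. (2022) is a nearest kGLM.

**Proposition 9.** *Let $\sigma$ be an odd activation with $\tanh\le\sigma\le1$ on $(0,\infty)$. Then $\tau=\tanh$ minimises $\Delta(\sigma,\tau)$. For the hard tanh, the minimum is the solution $c\approx0.0475$ of $ce^{c+3}=1$.*

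## 5 DISCUSSION AND CONCLUSION

**Related work.** Tsuchida & Ong (2023) obtain ReLU layers from exponential families by making the canonical parameter a nonlinear function of the latent variable. This inserts a gating factor into the layer, and the objective need no longer be convex. We keep the layer (1) unchanged. Exact admissibility is a classical subject. Banerjee et al. (2005) characterise the Bregman divergences that come from exponential families, and Letac (2022) gives examples and obstructions.

Approximate likelihoods built from a deviance go back to Efron (1986) and Nelder & Pregibon (1987). The closest uniform estimates that we know concern log-concave base measures. Kalai & Vempala (2006) bound the optimality gap of a tilted uniform measure, and Darbon & Langlois (2020) compare posterior means with MAP estimates. The upper bound in Proposition 6 is an estimate of this kind, and we do not regard it as new. The rectangles in (3) describe the enlargement of a monotone operator (Burachik et al., 1997).

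Comparisons like (4), with other constants, appear in complex analysis. Erdős & Kővári (1956) match the maximum modulus of an entire function by a power series with non-negative coefficients, with ratio between $1/6$ and $3$. Abakumov & Doubtsov (2015) treat log-convex weights. We have not found the sharp factor $2$ in the literature. Our proof of it borrows two ideas from potential theory: equilibrium measures for non-symmetric kernels (Kishi, 1963) and the weak maximum principle (Ugaheri, 1950).

**Conclusion.** Every monotone kernel DEQ approximately fits a true statistical model. The worst error is exactly $c_*$ per observation in squared prior norm and exactly one bit per observation in log posterior, and the step attains both. Our general families come from a fixed point theorem and are not given in closed form. The exact constant for the ReLU and the best discrepancy for vector activations remain open.

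## REFERENCES

E. Abakumov and E. Doubtsov. Moduli of holomorphic functions and logarithmically convex radial weights. *Bulletin of the London Mathematical Society*, 47, 2015.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5, 1997.

J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. arXiv:2003.05572, 2020.

B. Efron. Double exponential families and their use in generalized linear regression. *Journal of the American Statistical Association*, 81, 1986.

P. Erdős and T. Kővári. On the maximum modulus of entire functions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7, 1956.

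P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 1966.

A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

M. Kishi. Maximum principles in the potential theory. *Nagoya Mathematical Journal*, 23, 1963.

G. Letac. Duality for real and multivariate exponential families. *Journal of Multivariate Analysis*, 2022. arXiv:2104.05510.

J. A. Nelder and D. Pregibon. An extended quasi-likelihood function. *Biometrika*, 74, 1987.

R. Tsuchida and C. S. Ong. Deep equilibrium models as estimators for continuous latent variables. *AISTATS*, 2023.

R. Tsuchida, S. Y. Yong, M. A. Armin, L. Petersson, and C. S. Ong. Declarative nets that are equilibrium models. *ICLR*, 2022.

T. Ugaheri. On the general potential and capacity. *Japanese Journal of Mathematics*, 20, 1950.

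R. W. M. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 61, 1974.

E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

## A FROM KERNELS TO RECTANGLES

*Proof of Proposition 1.* Put $u_i=f_\sigma(x_i)$, $v_i=(z_\sigma)_i$ and $\eta_i=f_\tau(x_i)$, so that $(u_i,v_i)\in\Gamma_\sigma$. By (1), $\lambda(f_\sigma-f_\tau)=k(\cdot,X)(z_\tau-z_\sigma)$. The reproducing property gives

$$\lambda\|f_\sigma-f_\tau\|_{\mathcal H_k}^2=\sum_{i=1}^n(u_i-\eta_i)\big(\tau(\eta_i)-v_i\big).\tag{5}$$

Each term is at most $\max(\Delta_+,\Delta_-)$.

Conversely, suppose that $(u,v)\in\Gamma_\sigma$ and $(u-\eta)(\tau(\eta)-v)>0$. Set $\kappa=(u-\eta)/(\tau(\eta)-v)>0$, $K=\lambda\kappa I$ and $y_i=v+u/\kappa$. Then $\kappa(y_i-v)=u$ and $\kappa(y_i-\tau(\eta))=\eta$. The constant vectors with entries $v$ and $\tau(\eta)$ are therefore fixed points of the two layers, and every term of (5) equals the given product. □

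*Proof of Corollary 5.* The evaluation map $f\mapsto f(\widetilde X)$ has squared operator norm $\|k(\widetilde X,\widetilde X)\|$, which gives the first bound.

For the second, fix $u,\eta\in\mathbb R$ and write $d=u-\eta$ and $s=\tau(\eta)-\sigma(u)$. We claim that

$$\frac{s^2}{4L}+\frac{ds}2\le\Delta.\tag{6}$$

Reflecting both graphs through the origin, we may assume $s\ge0$. If $d\le-s/L$, the left side is non-positive. If $d\ge s/L$, it is at most $3ds/4\le\Delta$. Otherwise put $h=(s/L-d)/2>0$. Then $d+h>0$, and the point $(u+h,\sigma(u+h))$ gives

$$\Delta\ge(d+h)(s-Lh)=\frac{(s+Ld)^2}{4L},$$

which implies (6). Now sum (6) over the coordinates, and use $\sum_i d_is_i\ge0$ from (5). For a layer $z=\sigma(\beta-Wz)$, this last sum equals $(z_\tau-z_\sigma)^\top W(z_\tau-z_\sigma)$, so the argument applies whenever $W+W^\top$ is PSD. □

We record one more consequence of (3). If $\Delta_+\le a$ and $\Delta_-\le b$, then

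$$\sigma(u')-\frac b{\eta-u'}\le\tau(\eta)\le\sigma(u)+\frac a{u-\eta}\qquad(u'<\eta<u).\tag{7}$$

Sending $u$, $u'$ or $\eta$ to infinity shows that

$$\Delta(\sigma,\tau)<\infty\quad\Longrightarrow\quad\tau(\mathbb R)=(\inf\sigma,\sup\sigma).\tag{8}$$

## B WARM-UP: A SINGLE STEP

*Proof that statement 3 of Theorem 2 implies statement 1.* By (8), the base measure lies in $[0,1]$. Hence $\tau'=\mathbb ET^2-\tau^2\le\tau(1-\tau)$, and $\ell=\log\frac{\tau}{1-\tau}$ is $1$-Lipschitz.

The overshoot bound at $(u,v)=(0,0)$ and $\eta=-1-a$ gives $\tau(-1-a)\le a/(1+a)$, that is, $\ell(-1-a)\le\log a$. The undershoot bound at $(0,1)$ and $\eta=1+b$ gives $\ell(1+b)\ge-\log b$. Therefore $-\log a-\log b\le a+b+2$. □

This argument shows that a mean function is no steeper than a logistic curve when its base measure lies inside an interval. The reverse holds when the base measure avoids the interval.

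**Lemma 10.** *Let $\tau$ be the mean function of $\mu$, and let $s<t$ satisfy $\mu((s,t))=0$. Suppose that $\eta<u\le u'<\eta'$, $\tau(\eta)>s$ and $\tau(\eta')<t$. Then the areas*

$$a'=(u-\eta)\big(\tau(\eta)-s\big),\qquad b'=(\eta'-u')\big(t-\tau(\eta')\big)$$

*satisfy $a'b'e^{a'+b'+2}\le1$.*

*Proof.* Since $(T-s)(T-t)\ge0$ almost surely,

$$\tau'=\mathbb E\big[(T-s)(T-t)\big]+(\tau-s)(t-\tau)\ge(\tau-s)(t-\tau).$$

On $[\eta,\eta']$ we have $s<\tau<t$, so $\log\frac{\tau-s}{t-\tau}$ has derivative at least $t-s$ there. Put

$$r=\frac{\tau(\eta)-s}{t-\tau(\eta)},\qquad r'=\frac{t-\tau(\eta')}{\tau(\eta')-s}.$$

Integrating gives

$$-\log r-\log r'\ge(t-s)\big((u-\eta)+(\eta'-u')\big)=a'\Big(1+\frac1r\Big)+b'\Big(1+\frac1{r'}\Big).$$

Finally, $c/r+\log r\ge1+\log c$ for all $c,r>0$. Applying this twice yields $0\ge a'+b'+2+\log a'+\log b'$. □

## C PROOF OF MAIN RESULT

We treat finite staircases first and then pass to a limit. The weights of the base measure come from the following standard fact about variational inequalities (Hartman & Stampacchia, 1966).

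**Lemma 11.** *Let $S$ be a continuous map from the probability simplex in $\mathbb R^d$ to $\mathbb R^d$. There is a $p$ in the simplex such that $S_j(p)=\min_iS_i(p)$ whenever $p_j>0$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, $p=\Pi(p-S(p))$ for some $p$. This means that $\langle S(p),p'-p\rangle\ge0$ for every $p'$ in the simplex, which is the claim. □

We will use a score $S$ that rises across large overshoots and falls across large undershoots. Between two minima of the score, a rise must come before a fall. That is the pattern which Lemma 10 forbids.

**Lemma 12.** *Suppose that $ab\,e^{a+b+2}\ge1$. Let $\sigma$ be a staircase with levels $t_0<\dots<t_m$, jumping from $t_{i-1}$ to $t_i$ at $u_i$, where $u_1<\dots<u_m$. Let $I$ be a compact interval. There is a probability measure on the levels for whose mean function the two products in (3) are at most $a$ and $b$ respectively, for all $\eta\in I$ and $(u,v)\in\Gamma_\sigma$.*

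*Proof.* For a probability vector $p$, let $\tau$ be the mean function of $\sum_{j=0}^mp_j\delta_{t_j}$. It is non-decreasing in $\eta$ and jointly continuous in $(p,\eta)$. For $1\le i\le m$ and $\eta\in I$, define

$$E_i^+(\eta)=\Big((u_i-\eta)_+\big(\tau(\eta)-t_{i-1}\big)_+-a\Big)_+,\qquad E_i^-(\eta)=\Big((\eta-u_i)_+\big(t_i-\tau(\eta)\big)_+-b\Big)_+ .$$

Call $(i,\eta)$ an *upper violation* if $E_i^+(\eta)>0$, and a *lower violation* if $E_i^-(\eta)>0$. An upper violation has $\eta<u_i$ and vertical extent $[t_{i-1},\tau(\eta)]$. A lower violation has $\eta>u_i$ and vertical extent $[\tau(\eta),t_i]$.

For $1\le j\le m$, put

$$P_j=\max_{i\le j,\ \eta\in I}E_i^+(\eta)\big(\tau(\eta)-t_{j-1}\big)_+,\qquad N_j=\max_{i\ge j,\ \eta\in I}E_i^-(\eta)\big(t_j-\tau(\eta)\big)_+ .$$

Thus $P_j>0$ exactly when the extent of some upper violation meets $(t_{j-1},t_j)$, and likewise for $N_j$ and lower violations. The scores

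$$S_0=0,\qquad S_j=\sum_{i=1}^j(P_i-N_i)$$

are continuous in $p$. Choose $p$ by Lemma 11, and call $t_j$ an *atom* if $p_j>0$. Every atom minimises the score. We show that this $p$ has no violations.

**Step 1: a violation cannot cross an atom.** Let $(i,\eta)$ be an upper violation and suppose that $t_{i-1}<t_j\le\tau(\eta)$. Then $i\le j$ and $P_j>0$. If also $N_j>0$, there would be $i'\ge j$ and $\eta'>u_{i'}\ge u_i>\eta$ with $\tau(\eta')<t_j\le\tau(\eta)$, contradicting monotonicity. So $N_j=0$ and $S_j>S_{j-1}$. Hence there is no atom in $(t_{i-1},\tau(\eta)]$.

Similarly, let $(i,\eta)$ be a lower violation and suppose that $\tau(\eta)\le t_j<t_i$. Then $N_{j+1}>0$, and monotonicity gives $P_{j+1}=0$. So $S_{j+1}<S_j$. Hence there is no atom in $[\tau(\eta),t_i)$.

The value $\tau(\eta)$ is an average of atoms, and in both cases it is not itself an atom. There are therefore atoms on both sides of it. It follows that the extent of any violation lies in $[t_l,t_r]$ for two consecutive atoms $t_l<t_r$.

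**Step 2: there is no violation between consecutive atoms.** Suppose that $[t_l,t_r]$ contains the extent of a violation. Then $P_j+N_j>0$ for some index in $\{l+1,\dots,r\}$. Let $j$ and $j'$ be the first and last such indices. Since $S_l$ and $S_r$ are minimal,

$$P_j-N_j=S_j-S_l\ge0,\qquad P_{j'}-N_{j'}=S_r-S_{j'-1}\le0 .$$

Hence $P_j>0$ and $N_{j'}>0$. This gives an upper violation $(i,\eta)$ and a lower violation $(i',\eta')$ with

$$i\le j\le j'\le i',\qquad \tau(\eta)>t_{j-1}\ge t_l,\qquad\tau(\eta')<t_{j'}\le t_r .$$

In particular, $\eta<u_i\le u_{i'}<\eta'$. By Step 1, $t_{i-1}\ge t_l$ and $t_{i'}\le t_r$. Consequently

$$a'=(u_i-\eta)\big(\tau(\eta)-t_l\big)>a,\qquad b'=(\eta'-u_{i'})\big(t_r-\tau(\eta')\big)>b .$$

Then $a'b'e^{a'+b'+2}>1$. This contradicts Lemma 10 for the gap $(t_l,t_r)$.

**Step 3: corners suffice.** Let $(u,v)\in\Gamma_\sigma$ and $\eta\in I$. If $v=t_m$, the overshoot product is zero because $\tau\le t_m$. Otherwise $t_{i-1}\le v<t_i$ for some $i$, and then $u\le u_i$. The overshoot product at $(u,v)$ is at most the one at $(u_i,t_{i-1})$, which is at most $a$. The undershoot is bounded in the same way, using the corners $(u_i,t_i)$. □

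**Lemma 13.** *Let non-decreasing functions $\sigma_N$ converge to an activation $\sigma$ at its continuity points. Let $\tau_N$ be the mean functions of probability measures $\mu_N$. Suppose that the two products in (3) for $(\sigma_N,\tau_N)$ are at most $a$ and $b$ whenever $|\eta|\le N$. Then a subsequence of $\mu_N$ converges weakly to a measure whose mean function $\tau$ is admissible, with $\Delta_+(\sigma,\tau)\le a$ and $\Delta_-(\sigma,\tau)\le b$.*

*Proof.* Fix $\eta$, and choose continuity points $u'<\eta<u$ of $\sigma$. For $N\ge|\eta|$, inequality (7) holds for $(\sigma_N,\tau_N)$, so $\tau_N(\eta)$ is bounded in $N$. By monotonicity, $\log M_N(\eta)=\int_0^\eta\tau_N$ is bounded as well.

Thus $\sup_N\int\cosh(Rt)\,\mu_N(dt)<\infty$ for every $R$. The measures are tight, and for each $\eta$ the functions $e^{t\eta}$ and $te^{t\eta}$ are uniformly integrable. Along a subsequence, $\mu_N$ converges weakly to some $\mu$ with finite Laplace transform, and $\tau_N$ converges pointwise to its mean function $\tau$.

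The two bounds pass to the limit at $(u,\sigma(u))$ for each continuity point $u$. For a general $(u,v)\in\Gamma_\sigma$, approach $u$ through continuity points, from the left for the overshoot and from the right for the undershoot.

Finally, suppose that $\tau$ is constant. Then $\sigma$ takes a value below or above that constant, and letting $\eta\to-\infty$ or $\eta\to\infty$ makes $\Delta_+$ or $\Delta_-$ infinite. So $\tau$ is non-constant, and hence admissible. □

*Proof of Theorem 2.* Assume statement 1. Put $\sigma_N(\eta)=\sigma(\lfloor N\bar\eta\rfloor/N)$, where $\bar\eta$ is $\eta$ clipped to $[-N,N]$. For large $N$, this is a non-constant finite staircase with levels in $\sigma(\mathbb R)$. It converges to $\sigma$ at continuity points. Apply Lemma 12 with $I=[-N,N]$, and then Lemma 13. The weak limit is supported in the closure of $\sigma(\mathbb R)$. This proves statement 2. Statement 3 is a special case of statement 2, and it implies statement 1 by Appendix B. □

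*Proof of Corollary 3.* For $a=b$, statement 1 reads $a\ge c_*$. With Proposition 1, this gives the bound and its optimality for $H$.

For the last claim, choose widely separated intervals $I_N=[\xi_N-N^2,\xi_N+N^2]$, $N\ge2$. Choose a smooth increasing bijection $\sigma$ with $0<\sigma'\le1$ that rises by $1/N$ on $[\xi_N-1,\xi_N+1]$ and by at most $N^{-2}$ on the rest of $I_N$. Suppose that $\Delta(\sigma,\tau)\le a$, where $a>0$ and $\tau$ has base measure $\mu$. With $v_N=\sigma(\xi_N-1)$, put

$$\sigma_N(\eta)=N\big(\sigma(\xi_N+N\eta)-v_N\big),\qquad\tau_N(\eta)=N\big(\tau(\xi_N+N\eta)-v_N\big).$$

Then $\tau_N$ is the mean function of the normalised image of $e^{\xi_Nt}\mu(dt)$ under $t\mapsto N(t-v_N)$. The rescaling preserves the areas in (3), and $\sigma_N\to H$ away from $0$. Lemma 13 gives an admissible activation with discrepancy at most $a$ from $H$. Hence $a\ge c_*$. □

## D PROOF OF THE ONE-BIT BOUND

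*Proof of Theorem 4.* Write $\Phi=\Phi_\sigma$. Fix points $u_1<\dots<u_m$, put $t_j=\sigma(u_j)$, and define

$$G_j(\eta)=\exp\big(\Phi(u_j)+t_j(\eta-u_j)-\Phi(\eta)\big).$$

The exponent is concave and maximal at $u_j$. So $G_j$ is non-decreasing to the left of $u_j$ and non-increasing to the right.

Let $U_p=\sum_jp_jG_j$, and apply Lemma 11 with $S_j(p)=U_p(u_j)$. We obtain $p$ and $\theta>0$ such that $U_p(u_j)\ge\theta$ for all $j$, with equality when $p_j>0$.

Fix $\eta$. Consider the terms of $U_p(\eta)$ with $p_j>0$ and $u_j\le\eta$, if there are any, and let $u_l$ be the largest of these points. Each such term satisfies $G_j(\eta)\le G_j(u_l)$, so together they contribute at most $U_p(u_l)=\theta$. The terms with $u_j>\eta$ contribute at most $\theta$ for the same reason. Thus $U_p\le2\theta$ everywhere.

The measure $\theta^{-1}\sum_jp_je^{\Phi(u_j)-t_ju_j}\delta_{t_j}$ has Laplace transform $e^\Phi U_p/\theta$. This is at most $2e^\Phi$ everywhere and at least $e^\Phi$ at each $u_j$.

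Now let the finite sets $\{u_j\}$ increase to $\mathbb Q$. The upper bound controls the total masses and all exponential moments. As in Lemma 13, a subsequence of the measures converges weakly, and their Laplace transforms converge pointwise. The limit has the required support. It satisfies (4) on $\mathbb Q$, and hence on $\mathbb R$ by continuity. It is not a point mass, because a convex function at bounded distance from an affine function is affine, and $\Phi$ is not.

**Regret.** Add the constant $nA(0)$ to $J_\tau$. Then (4) gives $J_\sigma\le J_\tau\le J_\sigma+n\log2$, so

$$J_\tau(f_\sigma)\le J_\sigma(f_\sigma)+n\log2\le J_\sigma(f_\tau)+n\log 2\le J_\tau(f_\tau)+n\log2 .$$

**Optimality.** Take $\sigma=H$ and any admissible $\tau$, with $\mu$ normalised to be a probability measure. Let $n=1$ and $K/\lambda=\kappa$. On the span of $k(\cdot,x_1)$, writing $\eta=f(x_1)$, we have

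$$J_\tau=A(\eta)-y\eta+\frac{\eta^2}{2\kappa}.$$

Suppose that $\mu((y,\infty))>0$ for some $y>1$. For this target, $f_H(x_1)=\kappa(y-1)$. Then $J_\tau(f_H)\to\infty$ as $\kappa\to\infty$, while $\min J_\tau\le0$, so the regret is infinite. Mass below $0$ is treated symmetrically.

Otherwise $\mu$ lies in $[0,1]$. For $y\in\{0,1\}$ we have $f_H=0$ and $J_\tau(f_H)=0$. As $\kappa\to\infty$,

$$\min J_\tau\to\inf_\eta\big(A(\eta)-y\eta\big)=\log\mu(\{y\}).$$

In all cases, therefore,

$$\mathcal R(H,\tau)\ge-\log\min\big(\mu(\{0\}),\mu(\{1\})\big)\ge\log2.\tag{9}$$

□

## E OTHER BASE MEASURES

*Proof of Proposition 6.* Write $\Phi=\Phi_\sigma$. The conjugate $\Phi^*$ is finite on an interval of positive length. It grows superlinearly because $\Phi$ is finite everywhere. So $e^{-\Phi^*(t)}dt$ has an admissible mean function $\tau$.

Fix $(u,v)\in\Gamma_\sigma$ and $\eta$. The function $\psi(s)=\Phi^*(v+s)-\Phi^*(v)-us$ is convex and minimal at $0$. Therefore

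$$F(r)=r\int e^{r(\eta-u)s-\psi(s)}\,ds=\int e^{(\eta-u)s-\psi(s/r)}\,ds$$

is non-decreasing in $r>0$. Thus $0\le(\log F)'(1)=1-(u-\eta)(\tau(\eta)-v)$, and $\Delta\le1$.

Now let $\mu$ have a log-concave density $h$. It has no atoms, so $\mathcal R(H,\tau)=\infty$ by (9). If $\Delta(H,\tau)$ is finite, the support of $\mu$ is $[0,1]$ by (8). By concavity of $\log h$, there is a $c$ such that $h(t)e^{ct}$ is non-decreasing on $(0,1/2]$.

The mean $\tau(-r)$ is at least the corresponding mean conditioned on $T\le1/2$. Reweighting by a non-decreasing function cannot lower a mean. So this is at least the mean of the density proportional to $e^{-(r+c)t}$ on $(0,1/2]$, which is $(1+o(1))/r$ as $r\to\infty$. The corner $(0,0)$ now gives $\Delta_+\ge\sup_{r>0}r\,\tau(-r)\ge1$. □

*Proof of Proposition 7.* Start from the base measure $\mu$ of Corollary 3 or Theorem 4. By (8) or (4) respectively, $A^*$ is finite on $(\inf\sigma,\sup\sigma)$. Put

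$$\mu_\epsilon(dt)=\mu(dt)+\epsilon e^{-A^*(t)}w(dt),\qquad B=A(\eta)+A^*(t)-t\eta\ge0 .$$

The Laplace transform of $\mu_\epsilon$ is $M_\epsilon=M\big(1+\epsilon\int e^{-B}dw\big)$, which lies between $M$ and $(1+\epsilon)M$. This proves the claim for Theorem 4.

For Corollary 3, fix $(u,v)\in\Gamma_\sigma$ and $\eta$, and let $\xi=(u+\eta)/2$. Convexity gives

$$B\ge A(\eta)-A(\xi)+t(\xi-\eta)\ge(\xi-\eta)\big(t-\tau(\xi)\big).$$

It follows that

$$(u-\eta)(t-v)=2(u-\xi)\big(\tau(\xi)-v\big)+2(\xi-\eta)\big(t-\tau(\xi)\big)\le2c_*+2B .$$

Since $2(c_*+B)e^{-B}\le2e^{c_*-1}<1$, we obtain

$$\int(u-\eta)(t-v)\,e^{t\eta}\mu_\epsilon(dt)\le(c_*+\epsilon)M(\eta).$$

Divide by $M_\epsilon(\eta)\ge M(\eta)$ and apply Proposition 1. □

## F DETAILS OF THE EXAMPLES

*Proof of Proposition 8.* Here $M(\eta)=1+\int_0^\infty e^{t\eta}\varphi(t)\,dt$. Integration by parts gives $M'=\varphi(0)+\eta(M-1)$, so

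$$\tau(\eta)-\eta=\frac{\varphi(0)-\eta}{M(\eta)}.$$

For $\eta\ge0$, we have $M\ge1+\frac12e^{\eta^2/2}\ge\frac32+\frac{\eta^2}4\ge\sqrt{3/2}\,\eta$. Hence $(\tau(\eta)-\eta)^2\le2/3$.

For $\eta<0$, we have $0<\tau(\eta)\le\tau(0)<0.3$ and

$$|\eta|\,\tau(\eta)\le\int_0^\infty t|\eta|e^{-t|\eta|}\varphi(t)\,dt\le\frac1{2e}.$$

Now maximise $(u-\eta)(\tau(\eta)-u_+)$ over $u$. If $\tau(\eta)+\eta\le0$, the maximum is at $u=0$ and equals $|\eta|\tau(\eta)$. Otherwise it equals $(\tau(\eta)-\eta)^2/4$. This is at most $1/6$ for $\eta\ge0$, and at most $\tau(\eta)^2<0.09$ for $\eta<0$. In every case the maximum is at most $1/(2e)$.

For the lower bound, suppose that $\Delta(\mathrm{ReLU},\tau)\le1/400$. Inequality (6) with $d=0$ gives $|\tau-\mathrm{ReLU}|\le0.1$. By (8), the base measure lies in $[0,\infty)$, so the Cauchy–Schwarz inequality gives $M'(1)^2\le M'(0)M'(2)$. Therefore

$$0.81\le\tau(1)^2\le\tau(0)\,\tau(2)\exp\Big(\int_1^2\tau-\int_0^1\tau\Big)\le0.21\,e^{1.2}<0.7,$$

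a contradiction. □

*Proof of Proposition 9.* Both $\sigma$ and $\tanh$ are odd, so $\Delta_+(\sigma,\tanh)=\Delta_-(\sigma,\tanh)$. Since $\sigma\le\tanh$ on $(-\infty,0)$, only $\eta>0$ contributes to this undershoot.

Let $\Delta(\sigma,\tau)$ be finite. Reflecting $\tau$ through the origin if necessary, assume $\tau(0)\le0$. By (8), the base measure lies in $[-1,1]$, so $\tau'\le1-\tau^2$. It follows that $\tau\le\tanh$ on $(0,\infty)$. Hence $\Delta_-(\sigma,\tau)\ge\Delta_-(\sigma,\tanh)$, which proves optimality.

For the hard tanh, we maximise $(\eta-u)(u-\tanh\eta)$ over $\eta>0$ and $0\le u\le1$. The best $u$ is $\min\big(1,(\eta+\tanh\eta)/2\big)$. While this is below $1$, the value $(\eta-\tanh\eta)^2/4$ increases with $\eta$, so we may take $u=1$. With $s=2(\eta-1)$, the product becomes $s/(1+e^{s+2})$. At its maximum $(s-1)e^{s+2}=1$, and its value is $c=s-1$. Thus $ce^{c+3}=1$. □
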